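# How Many Subspaces Does Representation Alignment Need? The Sharp Rate for All Numbers of Classes and Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Subspace representation alignment removes the conflict between accuracy and domain alignment by aligning domains only inside the level sets of the optimal hypothesis. With stochastic labels there can be infinitely many level sets, whereas an algorithm has a finite budget of $M$ subspaces. We determine how much of the conflict survives this budget. For $C$ classes, $K$ training domains and alignment in the $p$-Wasserstein distance, the smallest achievable sum of prediction error and misalignment is, in the worst case,

$$\Theta\big(M^{-1/d}\big),\qquad d=(C-1)\left[1-\Big(\frac{C-1}{C-1+p}\Big)^{K-1}\right].$$

The bounds match for all $C,K\ge2$ and $1\le p<\infty$, with no logarithmic gap. The lower bound applies to every subspace projector, even when the domains overlap strongly and have identical label marginals. The upper bound needs no smoothness and has zero prediction error. We also show that clustering the predictions into convex cells is polynomially suboptimal for every $C$ and $K$. For two domains and $p=1$, reaching tolerance $\varepsilon$ can require order $\varepsilon^{-(C-1)}$ convex cells, while order $\varepsilon^{-(C-1)/C}$ subspaces always suffice.

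## 1. Introduction

Many domain generalization (DG) algorithms ask a representation both to predict well and to have the same distribution in every training domain. Three lines of work bear on when these demands are compatible.

*Global alignment* conflicts with accuracy when label marginals differ (Zhao et al., 2019; Phung et al., 2021; Le et al., 2021). In the parallel setting of demographic parity, the cost is given by a Wasserstein barycenter problem (Xian et al., 2023). These results concern a single subspace.

*Conditional alignment* compares domains within parts of the input space. Vuong et al. (2025), the work closest to ours, argue that alignment fails when it violates a necessary condition for generalization, namely optimality on the training domains. Their subspace representation alignment (SRA) avoids this by taking the level sets of the optimal hypothesis as subspaces (their Theorem 5.1). Their implementation replaces the level sets by $16C$ prototypes, a step that the no-trade-off guarantee does not cover. Nguyen et al. (2026) align domains by optimal transport within finitely many softly routed experts. Ghassemi et al. (2025) aggregate Wasserstein disparities over the levels of a given conditioning feature, much as we do below.

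*Subclassification* balances treatment groups by binning a covariate (Cochran, 1968) or the probabilities of group membership (Rosenbaum & Rubin, 1983; Imbens, 2000). Recently, Ou & Nabi (2026) bounded the bias that binning causes in causal functionals under smoothness assumptions.

We ask how far the SRA guarantee can be preserved by the best possible choice of $M$ subspaces. Applied to this problem, the two classical binning rules reach tolerance $\varepsilon$ with $O(\varepsilon^{-\min\{C-1,\,p(K-1)\}})$ subspaces. We know of no better earlier guarantee. The true exponent is strictly smaller for every $C$, $K$ and $p$.

**Table 1.** Worst-case number of subspaces for a trade-off of at most $\varepsilon$.

| Subspace projector | Number of subspaces |
|---|---|
| Level sets of the optimal hypothesis | possibly infinite |
| Convex cells of predictions (Proposition 4.1) | $\Theta(\varepsilon^{-(C-1)})$ |
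| Grid on domain probabilities (Section 4.2) | $O(\varepsilon^{-p(K-1)})$ |
| **Any projector** (Theorem 3.1) | $\Omega(\varepsilon^{-d})$ |
| **Staged rounding** (Theorem 3.3) | $O(\varepsilon^{-d})$ |

We make three contributions.

**1. A necessary number of subspaces.** We construct training domains on which every choice of $M$ subspaces leaves a trade-off of order at least $M^{-1/d}$. Each additional domain obstructs alignment at a new scale (Section 3.1).

**2. A sufficient number of subspaces.** We construct a projector that attains this rate on every family of domains while keeping the hypothesis exactly optimal (Section 3.2).

**3. Why does clustering predictions fall short?** We prove that convex cells have worst-case rate $M^{-1/(C-1)}$, even with two domains (Section 4).

## 2. Preliminaries

Fix integers $C,K\ge2$ and a real $p\ge1$, and put

$$a=C-1,\qquad b=K-1,\qquad q=\frac{a}{a+p},\qquad d=a(1-q^b).$$

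We identify the label simplex $\mathcal Y_\Delta$ with its first $a$ coordinates, so that $\mathcal Y_\Delta\subseteq[0,1]^a$. We use the maximum norm $\|\cdot\|$; another norm would change only constants. Constants in asymptotic notation may depend on $C$, $K$ and $p$.

### 2.1 Domains and Subspaces

A *training family* consists of distributions $\mathbb P^1,\dots,\mathbb P^K$ of $(X,Y)$ with a common posterior $\eta(x)=\mathbb P^e(Y=\cdot\mid X=x)$. This follows from the label-identifiability assumption of Vuong et al. (2025). The domain index $E$ is uniform on $[K]$, and expectations refer to the pooled distribution.

A *projector* $\Gamma$ assigns an index in $[M]$ to $X$, possibly using independent randomness. Write $\pi^e_m=\Pr(\Gamma=m\mid E=e)$. Let $\mathbb P^e_m$ be the law of $X$ given $E=e$ and $\Gamma=m$, and let $\mathbb P_m$ be its law given $\Gamma=m$. Terms of weight zero are omitted throughout.

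### 2.2 The Alignment Trade-off

A hypothesis is $f=h\circ g$, where $g$ maps into any complete separable metric space and the classifier $h$ is $1$-Lipschitz. Some normalization of this kind is needed, since rescaling $g$ would otherwise make every Wasserstein distance small.

**Definition 2.1** (Trade-off). The *prediction error* and the *misalignment* are

$$L(f)=\big(\mathbb E\|f(X)-\eta(X)\|^p\big)^{1/p},$$

$$A(g,\Gamma)=\Big(\frac1K\sum_{e,m}\pi^e_m\,W_p^p\big(g_\#\mathbb P^e_m,\ g_\#\mathbb P_m\big)\Big)^{1/p}.$$

The *trade-off* of a training family at budget $M$ is

$$T_M=\inf_{\Gamma,g,h}\big[L(h\circ g)+A(g,\Gamma)\big].$$

If $\Gamma$ may take infinitely many values, the choice $\Gamma=g=\eta$ makes both terms zero, as in ideal SRA. For deterministic labels this choice uses only $C$ subspaces. Our question therefore concerns stochastic labels.

**Proposition 2.2** (Reduction to the posterior). *For every projector $\Gamma$,*

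$$\tfrac12A(\eta,\Gamma)\le\inf_{g,h}\big[L(h\circ g)+A(g,\Gamma)\big]\le A(\eta,\Gamma).$$

(Proof in Appendix A.1.)

## 3. The Subspace Budget: Necessity and Sufficiency

### 3.1 A Necessary Number of Subspaces

**Theorem 3.1** (Necessity). *For every $M\ge1$ there is a training family on a finite input space with*

$$T_M\ \ge\ \frac{(2M)^{-1/d}}{4^{K+2}C^2K^2}.$$

*Every domain in this family has a uniform label marginal, and its density relative to the pooled distribution lies in $[\frac12,\frac32]$.* (Proof in Appendix A.2.)

The family satisfies both the label-identifiability and the causal support assumptions of Vuong et al. (2025). Its label marginals already agree with one subspace, so the classical label-shift lower bounds are zero. Equalizing label marginals is thus not enough to remove the trade-off.

The construction arranges the posteriors in a tree of depth $K-1$. The probability of domain $j$ records the branch taken at depth $j$. Deeper branches are closer together, but they are also fewer, so their domain probabilities can be spaced further apart. The exponent $d$ arises when every depth is equally costly to merge.

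One family can also serve all budgets, at a logarithmic cost.

**Corollary 3.2.** *There is a single training family on a countable input space, with the same two properties, such that $T_M=\Omega\big(M^{-1/d}(\log M)^{-2-2/p}\big)$ for all $M\ge2$.* (Proof in Appendix A.2.)

### 3.2 A Sufficient Number of Subspaces

**Theorem 3.3** (Sufficiency). *For every training family and every $\varepsilon\in(0,1]$, there is a projector with at most $2^K(K-1)!\,\varepsilon^{-d}$ subspaces such that*

$$A(\eta,\Gamma)\le4K^2\varepsilon .$$

*It is a randomized function of $\eta(X)$ alone. If the pooled law of $X$ has no atoms, the same bounds hold for a deterministic function of $X$.* (Proof in Appendix A.3.)

The hypothesis here is $\eta$ itself, so optimality on the training domains is preserved. The constants depend on neither $C$ nor $p$.

We call the construction *staged rounding*. It works from fine to coarse scales of the simplex. At each scale it mixes groups of nearby samples in proportions that put one more of their average domain probabilities exactly on a grid. After $K-1$ stages, groups at the same grid point have identical domain proportions and can be merged at no cost, however far apart they lie. The groups that cannot be rounded become subspaces of their own.

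Together, the two theorems give the exact order.

**Corollary 3.4** (Sharp rate). *The supremum of $T_M$ over training families is $\Theta(M^{-1/d})$.*

For the upper bound, take $\varepsilon=(2^K(K-1)!/M)^{1/d}$ if this is at most $1$, and use $T_M\le1$ otherwise.

For binary labels and $p=1$ we have $d=1-2^{-(K-1)}$. The rates for $K=2,3,4,5,\dots$ are

$$M^{-2},\quad M^{-4/3},\quad M^{-8/7},\quad M^{-16/15},\quad\dots$$

Each added domain makes the rate strictly worse, and the limit $M^{-1}$ is never reached.

### 3.3 Two Variants

*Pairwise alignment.* SRA compares pairs of domains. Define $A_{\rm pair}$ by replacing the Wasserstein term in $A$ with $\sum_{e'}W_p^p(g_\#\mathbb P^e_m,g_\#\mathbb P^{e'}_m)$. Consider families with $\Pr(E=e\mid\eta(X))\ge\kappa$ for all $e$, where $0<\kappa\le1/(2K)$ is fixed. These include the family of Theorem 3.1.

Since $\mathbb P_m$ is a mixture of the $\mathbb P^{e'}_m$, convexity gives $A\le A_{\rm pair}$. For a projector drawn from $\eta(X)$ we have $\pi^e_m\le\pi^{e'}_m/\kappa$, so the triangle inequality gives $A_{\rm pair}\le2(K/\kappa)^{1/p}A$. The pairwise trade-off therefore has the same sharp rate on these families.

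*Invariant features.* The second necessary condition of Vuong et al. (2025) asks $g$ to retain an invariant feature $g_c(X)$. Suppose this feature lies in $[0,1]^a$, and let $L$ be the error of recovering it with a $1$-Lipschitz decoder. Our upper bound uses nothing about $\eta$ except its range, and in our hard family $\eta(X)$ is the causal factor itself. Corollary 3.4 thus holds with $a$ equal to the feature dimension. In the language of subclassification, it gives the optimal Wasserstein balance of $a$ bounded covariates across $K$ equally sized groups using $M$ strata.

## 4. Understanding Existing Projectors via the Sharp Rate

### 4.1 Clustering Predictions

The direct finite version of SRA assigns each prediction to its nearest prototype in the simplex. Under Euclidean distance or a Bregman divergence, the resulting cells are convex.

**Proposition 4.1** (Convex cells). *Restrict $\Gamma$ to report the cell containing $\eta(X)$ in a partition of $\mathcal Y_\Delta$ into at most $M$ convex Borel sets. The partition may depend on the training family. Then the worst-case trade-off is $\Theta(M^{-1/(C-1)})$ for every $K\ge2$.* (Proof in Appendix A.4.)

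The exponent that can be saved over this rule is exactly $a-d=aq^{K-1}$. It decays geometrically in the number of domains, but it is large when there are few domains and many classes. For example, with $p=1$ and the class and training-domain counts of three standard benchmarks:

| Counts of | $C$ | $K$ | Convex exponent $C-1$ | Optimal exponent $d$ |
|---|---|---|---|---|
| PACS | 7 | 3 | 6 | 1.59 |
| OfficeHome | 65 | 3 | 64 | 1.95 |
| DomainNet | 345 | 5 | 344 | 3.97 |

These are worst-case exponents and are not measurements on the datasets.

### 4.2 Binning Domain Probabilities

Propensity subclassification bins the vector $\Pr(E=\cdot\mid\eta(X))$ on a grid of width $\gamma$. It uses $O(\gamma^{-b})$ subspaces and gives $A(\eta,\Gamma)^p=O(\gamma)$, by (T3) and (1) in Appendix A.1. Its guaranteed exponent is $pb$, whereas $d\le ab(1-q)=pbq<pb$.

The improvement over both binning rules relies on the geometry of the Wasserstein distance. It disappears for total variation, which corresponds to the $\mathcal H$-divergence with unrestricted discriminators.

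**Proposition 4.2** (Total variation). *Take $p=1$, replace $W_1$ by total variation, and allow any measurable $h$. Then the worst-case trade-off is $\Theta\big(M^{-1/(\min\{C,K\}-1)}\big)$.* (Proof in Appendix A.4.)

## 5. Conclusion

With $M$ subspaces, the Wasserstein trade-off between accuracy and alignment can always be reduced to order $M^{-1/d}$, and in the worst case no further. This rate is compatible with exact optimality on the training domains, but convex clustering of the predictions cannot attain it. Like the theory of Vuong et al. (2025), our analysis assumes that the training distributions are known. It measures error as distance to the posterior and makes no claim about accuracy on unseen domains. The number of samples needed to learn an optimal projector remains open.

## A. Theoretical Development

### A.1 Reduction and Notation

**Proof of Proposition 2.2.** For the upper bound, take $g=\eta$ and let $h$ be the identity.

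For the lower bound, let $f=h\circ g$. Since $h$ is $1$-Lipschitz,

$$W_p(\eta_\#\mathbb P^e_m,\eta_\#\mathbb P_m)\le W_p(\eta_\#\mathbb P^e_m,f_\#\mathbb P^e_m)+W_p(g_\#\mathbb P^e_m,g_\#\mathbb P_m)+W_p(f_\#\mathbb P_m,\eta_\#\mathbb P_m).$$

Bound the first and last terms using the coupling $(\eta(X),f(X))$. Minkowski's inequality with weights $\pi^e_m/K$ then gives $A(\eta,\Gamma)\le2L(f)+A(g,\Gamma)$. ∎

**Transport cost.** For finite measures $\alpha,\beta$ of equal mass on $[0,1]^a$, let $\mathcal T(\alpha,\beta)$ be the minimum of $\int\|u-u'\|^p$ over their couplings. We use three standard facts.

- **(T1)** $\mathcal T$ is positively homogeneous and subadditive in the pair $(\alpha,\beta)$.
- **(T2)** $\mathcal T^{1/p}$ satisfies the triangle inequality.
- **(T3)** If both measures are carried by a set of diameter at most $\Delta$, then $\mathcal T(\alpha,\beta)\le\frac12\Delta^p\int \mathrm d|\alpha-\beta|$.

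**Pieces.** Let $U=\eta(X)$ have law $\mu$, and let $v_e(u)=\Pr(E=e\mid U=u)$. A *piece* is a nonzero measure $\nu\le\mu$. We write $|\nu|$ for its mass and define its *profile* and *cost* by

$$\bar v(\nu)=\frac1{|\nu|}\int v\,\mathrm d\nu,\qquad c(\nu)=\sum_{e=1}^K\mathcal T\big(v_e\nu,\ \bar v_e(\nu)\,\nu\big).$$

For profiles, $\|\cdot\|$ denotes the maximum over the first $b$ coordinates. Profiles sum to one, so $\sum_{e=1}^K|w_e-w'_e|\le2b\|w-w'\|$.

Projectors drawn from $U$ correspond to decompositions $\mu=\sum_m\nu_m$, through $\Pr(\Gamma=m\mid U)=\frac{\mathrm d\nu_m}{\mathrm d\mu}(U)$. For such a projector, $\Pr(U\in\cdot\,,E=e,\Gamma=m)=v_e\nu_m$. Hence

$$A(\eta,\Gamma)^p=\sum_m c(\nu_m).\tag{1}$$

**Scales.** Given $\varepsilon\in(0,1]$, put

$$\gamma_j=\varepsilon^{pq^j},\qquad\delta_j=\varepsilon^{1-q^j}\qquad(0\le j\le b).$$

Then $1=\delta_0\ge\dots\ge\delta_b\ge\varepsilon$. Since $pq/(1-q)=a$, we have

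$$\delta_j^p\gamma_j=\varepsilon^p,\qquad\prod_{i=1}^j\gamma_i=\delta_j^a,\qquad\prod_{i=1}^b\gamma_i=\varepsilon^d.\tag{2}$$

**Specifying a family.** In each lower bound we choose a law $\mu$ on $\mathcal Y_\Delta$ and positive functions $v_e$ with $\sum_ev_e=1$ and $\int v_e\,\mathrm d\mu=1/K$. In domain $e$, we draw $X=U$ from $Kv_e\mu$ and then draw $Y$ with class probabilities $U$.

This is a causal model with causal factor $U$ and a constant spurious factor, and all domains have the same support. Because $X=U$, equation (1) applies to every projector.

### A.2 Necessity

**Proof of Theorem 3.1.** Set $\varepsilon=(2M)^{-1/d}$.

*Step 1: The tree of posteriors.* For $j\in[b]$, let

$$n_j=\lceil\gamma_j^{-1}\rceil,\qquad k_j=\lceil\gamma_j^{-1/a}\rceil .$$

Since $n_j\le k_j^a$, there is an injection $\xi_j:\{0,\dots,n_j-1\}\to\{0,\dots,k_j-1\}^a$. Put $r_0=1/(2C^2)$ and $r_j=r_{j-1}/(2k_j)$.

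Draw $I_j$ uniformly from $\{0,\dots,n_j-1\}$ for each $j$, and draw a uniform sign $\sigma$, all independently. Let $\mu$ be the law of

$$U=\tfrac1C\mathbf 1+\sigma\,\omega(I),\qquad \omega(I)=r_0\mathbf 1+\sum_{j=1}^b2r_j\,\xi_j(I_j).$$

For $0\le j\le b$, each coordinate of $\sum_{i>j}2r_i\xi_i(I_i)$ lies in $[0,r_j]$, because $2r_i(k_i-1)\le r_{i-1}-r_i$. In particular $\omega(I)\in[r_0,2r_0]^a$. As $2ar_0\le1/C$, it follows that $U\in\mathcal Y_\Delta$.

Points of opposite sign are at distance at least $2r_0$. Points of equal sign whose indices first differ at position $i$ are at distance at least $2r_i-r_i=r_i$. So $U$ determines $I$, and

$$\text{support points with different values of }I_j\text{ are at distance at least }r_j.\tag{3}$$

By (2) and $k_i\le2\gamma_i^{-1/a}$, we have $r_j\ge r_04^{-j}\delta_j$. Put $\rho=r_04^{-b}\varepsilon$. Using $1/\gamma_j\le n_j\le2/\gamma_j$ and (2), we obtain

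$$\frac{r_j^p}{n_j}\ge\frac{\rho^p}2,\qquad\prod_{j=1}^b n_j\ge2M.\tag{4}$$

*Step 2: The domains.* Define

$$v_j=\frac1K+\frac1{K^2}\Big(\frac{I_j+1/2}{n_j}-\frac12\Big)\quad(j\in[b]),\qquad v_K=1-\sum_{j=1}^bv_j .$$

Each $v_e$ has mean $1/K$ and lies within $1/(2K)$ of it. This gives the density bounds. No $v_e$ depends on $\sigma$, so $U$ has mean $\frac1C\mathbf 1$ in every domain. All label marginals are therefore uniform.

*Step 3: The cost of one subspace.* Fix a piece $\nu$ and $j\in[b]$. There is a real number $y_j$, depending on $\nu$, such that

$$v_j-\bar v_j(\nu)=\frac{I_j-y_j}{K^2n_j}.$$

Consider any coupling of $v_j\nu$ and $\bar v_j(\nu)\nu$. The mass that enters or leaves $B_i=\{I_j=i\}$ is at least the difference between the two masses of $B_i$, which is $\nu(B_i)|i-y_j|/(K^2n_j)$. Summing over $i$ counts each moved unit at most twice. By (3), each such unit travels at least $r_j$. Summing over $j$ and using (4),

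$$c(\nu)\ge\sum_{j=1}^b\frac{r_j^p}{2K^2n_j}\int|I_j-y_j|\,\mathrm d\nu\ge\frac{\rho^p}{4K^2}\int\|I-y\|_1\,\mathrm d\nu.\tag{5}$$

*Step 4: Counting.* A projector yields at most $M$ vectors $y$. Each has at most one integer vector at $\ell_1$-distance less than $1/2$. The vector $I$ is uniform on at least $2M$ integer vectors. So with probability at least $1/2$, it is at distance at least $1/2$ from every $y$.

Equations (1) and (5) now give $A(\eta,\Gamma)^p\ge\rho^p/(16K^2)$. By Proposition 2.2 and $p\ge1$,

$$T_M\ge\frac{\rho}{32K^2}=\frac{\varepsilon}{4^{K+2}C^2K^2}.\qquad∎$$

**Proof of Corollary 3.2.** For $k\ge1$ let $s_k=1/(k(k+1))$, so that $\sum_ks_k=1$. With probability $s_k$, draw from *block $k$*. This block is the construction above for budget $2^k$, with the same functions $v_e$ of $I$, but with $\omega$ replaced by

$$\frac{2r_0}{k+1}\mathbf 1+s_k\omega\ \in\ \Big[\frac{2r_0}{k+1}+r_0s_k,\ \frac{2r_0}k\Big]^a .$$

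The density bounds and the symmetry in $\sigma$ are unchanged. Block $k$ is at distance at least $r_0s_k$ from all other blocks. Thus each set $\{\text{block }k,\ I_j=i\}$ is at distance at least $s_kr_j$ from the rest of the support.

Given $M\ge2$, take $k=\lceil\log_2M\rceil$ and apply Steps 3 and 4 to these sets. Those steps allow arbitrary real $y_j$, so it does not matter that a piece may also contain mass from other blocks. Distances are multiplied by $s_k$ and the block has mass $s_k$. Hence $A(\eta,\Gamma)^p\ge s_k^{p+1}\rho^p/(16K^2)$, where $\rho=r_04^{-b}2^{-(k+1)/d}$. Proposition 2.2 finishes the proof. ∎

### A.3 Sufficiency

Nested dyadic partitions are a standard tool for bounding transport costs (see Weed & Bach, 2019). Moving profiles onto grid faces of decreasing dimension is reminiscent of the deformation argument of Federer & Fleming (1960). We need no result from either paper.

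A *group* is a finite list of pieces $\nu_i$ whose sum $\nu$ is a piece. Its mass and profile are those of $\nu$, and its *spread* is

$$s=\sum_i|\nu_i|\,\|\bar v(\nu_i)-\bar v(\nu)\|.$$

**Lemma A.1** (Merging). *If a group of spread $s$ is carried by a set of diameter at most $\Delta$, then*

$$c(\nu)^{1/p}\le\Big(\sum_ic(\nu_i)\Big)^{1/p}+(b\,\Delta^ps)^{1/p}.$$

*Proof.* Let $\lambda_e=\sum_i\bar v_e(\nu_i)\nu_i$. It has the same mass as $v_e\nu$ and $\bar v_e(\nu)\nu$. By (T1),

$$\sum_e\mathcal T(v_e\nu,\lambda_e)\le\sum_ic(\nu_i).$$

By (T3),

$$\sum_e\mathcal T(\lambda_e,\bar v_e(\nu)\nu)\le\frac{\Delta^p}2\sum_{i,e}|\nu_i|\,|\bar v_e(\nu_i)-\bar v_e(\nu)|\le b\,\Delta^ps.$$

Combine these using (T2) and Minkowski's inequality. ∎

To *cut* a piece $\nu$ is to replace it by finitely many positive multiples of $\nu$ that sum to $\nu$. Cutting preserves profiles and total cost.

**Lemma A.2** (Rounding one coordinate). *Let $\gamma>0$. Suppose finitely many pieces have profiles that agree on a set of coordinates $J\subseteq[b]$. They can be cut and arranged into finitely many groups such that:*

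1. *each group has spread at most $2\gamma$ times its mass;*
2. *each group's profile keeps the common values on $J$;*
3. *with at most one exception, each group's profile has a coordinate in $[b]\setminus J$ whose value lies in $\gamma\mathbb Z$.*

*Proof.* Suppose two pieces with unused mass have profiles $w,w'$ with $\|w-w'\|>\gamma$. Let coordinate $k$ attain this norm. Then $k\notin J$, and there is $t\in[0,\gamma/\|w-w'\|]$ with

$$(1-t)w_k+tw'_k\in\gamma\mathbb Z .$$

Form a group by taking mass from the two pieces in proportions $1-t$ and $t$, until one of them is used up. If $t=0$, this takes only the first piece. The group has profile $(1-t)w+tw'$, and its spread per unit mass is

$$2t(1-t)\|w-w'\|\le2\gamma.$$

Repeat while such a pair exists. Each step uses up a piece, so the process stops. The remaining profiles then have diameter at most $\gamma$, and any remaining mass forms the exceptional group. Its spread is at most $\gamma$ times its mass. Property 2 holds because a group's profile is an average of the original profiles. ∎

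**Proof of Theorem 3.3.** Let $\mathcal Q_j$ be the partition of $[0,1]^a$ into dyadic cubes with side in $[\delta_j,2\delta_j)$. Then $\mathcal Q_j$ refines $\mathcal Q_{j-1}$ and has at most $\delta_j^{-a}$ cubes.

*Step 1: Initialization.* Restrict $\mu$ to each dyadic cube with side in $[\varepsilon,2\varepsilon)$, and call the nonzero restrictions *active* pieces. Each lies in a cube of $\mathcal Q_b$. Let $\Phi$ denote the $p$-th root of the total cost of all current pieces. Initially $\Phi\le2\varepsilon$, since no mass needs to move further than $2\varepsilon$.

*Step 2: Stages $j=b,b-1,\dots,1$.* We maintain the following invariant before stage $j$. Each active piece $\nu$ lies in one cube of $\mathcal Q_j$. It also carries a *tag* $((e_i,t_i))_{j<i\le b}$, where the $e_i\in[b]$ are distinct and

$$\bar v_{e_i}(\nu)=t_i\in\gamma_i\mathbb Z\cap[0,1].$$

Before stage $b$ this holds with empty tags.

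For each cube of $\mathcal Q_j$ and each tag, apply Lemma A.2 to the active pieces with that cube and tag, using $\gamma=\gamma_j$ and $J=\{e_i:i>j\}$. Merge each group into one piece. *Retire* the exceptional piece, if there is one, meaning that it is never changed again. Every other new piece stays active and appends its newly rounded coordinate and value to its tag. This restores the invariant for $j-1$.

After stage 1, a tag determines the whole profile. Merge all active pieces that share a tag. These pieces and the retired ones sum to $\mu$, and they define $\Gamma$.

*Step 3: The number of subspaces.* We have $|\gamma_i\mathbb Z\cap[0,1]|\le2/\gamma_i$. By (2), the number of pairs of a cube and a tag at stage $j$ is at most

$$\delta_j^{-a}\cdot\frac{b!}{j!}\prod_{i=j+1}^b\frac2{\gamma_i}=2^{b-j}\,\frac{b!}{j!}\,\varepsilon^{-d}.$$

This bounds the number of pieces retired at stage $j$. With $j=0$, it also bounds the number of final active pieces. The total is at most

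$$2^b\,b!\,\varepsilon^{-d}\sum_{j\ge0}\frac{2^{-j}}{j!}\le2^{b+1}b!\,\varepsilon^{-d}.$$

*Step 4: The misalignment.* Each group at stage $j$ lies in a cube of diameter at most $2\delta_j$. The spreads of these groups sum to at most $2\gamma_j$, because their masses sum to at most one. By Lemma A.1, Minkowski's inequality and (2), stage $j$ increases $\Phi$ by at most

$$\big(b\,(2\delta_j)^p\cdot2\gamma_j\big)^{1/p}=2(2b)^{1/p}\varepsilon\le4b\varepsilon .$$

The final merges have spread zero, so they do not increase $\Phi$. By (1),

$$A(\eta,\Gamma)\le(2+4b^2)\varepsilon\le4K^2\varepsilon.$$

*Step 5: Removing randomness.* Each final piece has the form $\nu_m=\sum_Q\theta_{Q,m}\,\mu|_Q$, where $Q$ ranges over the initial cubes and $\sum_m\theta_{Q,m}=1$.

We use the following theorem of Dvoretzky, Wald & Wolfowitz (1951). Given finitely many finite atomless measures on a set, and finitely many weights $\theta_m\ge0$ summing to one, the set has a measurable partition whose $m$-th part holds the fraction $\theta_m$ of every measure.

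If the pooled law of $X$ is atomless, apply this to the $K$ domains on each set $\eta^{-1}(Q)$. The resulting deterministic projector gives the same joint law of $E$, $\Gamma$ and the initial cube containing $U$. Each conditional law of $U$ therefore moves by at most $2\varepsilon$ in $W_p$. The misalignment becomes at most $(6+4b^2)\varepsilon\le4K^2\varepsilon$. ∎

### A.4 Existing Projectors

**Proof of Proposition 4.1.** For the upper bound, intersect the simplex with a grid of $\lfloor M^{1/a}\rfloor^a$ cubes. The misalignment is at most the side of a cube.

For the lower bound, define $\psi(z)=a^{-1/2}\operatorname{dist}_2(z,\mathbb Z^a)-c_a$, where $\operatorname{dist}_2$ is Euclidean distance and $c_a$ makes $\psi$ have mean zero over a period. Then $|\psi|\le1/2$, and $\psi$ is $1$-Lipschitz for $\|\cdot\|$.

*Step 1: $\psi$ varies on every long convex set.* We claim there is $\beta>0$, depending only on $a$, such that

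$$\int_S(\psi-t)^2\ge\beta\operatorname{vol}(S)\tag{6}$$

for every real $t$ and every bounded convex set $S$ of Euclidean diameter at least $4$.

A level set of $\psi$ lies in a countable union of spheres, so $\psi$ is constant on no segment. By continuity and periodicity, its variance along any segment of unit Euclidean length is at least some $\beta_0>0$.

We may assume that $S$ is closed. Every point of $S$ is at Euclidean distance at least $2$ from one of the two endpoints of a diameter. So for one endpoint $z$, the rays from $z$ that have length $\ell\ge2$ inside $S$ cover at least half of its volume. The outer half of such a ray contains at least $\ell/4$ non-overlapping unit segments. Along that ray,

$$\int_0^\ell(\psi-t)^2r^{a-1}\,\mathrm dr\ge\Big(\frac\ell2\Big)^{a-1}\frac{\beta_0\ell}4\ge2^{-a-1}\beta_0\int_0^\ell r^{a-1}\,\mathrm dr .$$

Integrating over directions proves (6) with $\beta=2^{-a-2}\beta_0$.

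*Step 2: The family.* Let $n=\lceil4(2M)^{1/a}\rceil$ and $\tau=1/(Cn)$. Take $\mu$ uniform on $[0,1/C]^a$, and set

$$v_1(u)=\frac{1+\psi(u/\tau)}K,\qquad v_2(u)=\frac{1-\psi(u/\tau)}K,\qquad v_e=\frac1K\quad(e>2).$$

Intersect each cell with $[0,1/C]^a$. Cells of Euclidean diameter less than $4\tau$ have total mass at most $M(4/n)^a\le1/2$.

Let $\nu$ be the restriction of $\mu$ to any other cell of positive mass, and let $\bar\psi$ be the $\nu$-average of $\psi(u/\tau)$. For $p=1$, testing against the $1$-Lipschitz function $\tau\psi(u/\tau)$ and using (6) gives

$$c(\nu)\ge\frac\tau K\int\big(\psi(u/\tau)-\bar\psi\big)^2\,\mathrm d\nu\ge\frac{\beta\tau}K|\nu| .$$

Hence $A(\eta,\Gamma)\ge\beta\tau/(2K)=\Omega(M^{-1/a})$. By Jensen's inequality the same holds for $p>1$. Proposition 2.2 completes the proof. ∎

**Proof of Proposition 4.2.** By Bayes' rule, the total variation misalignment equals

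$$A_{\rm TV}=\tfrac12\,\mathbb E\big\|\Pr(E=\cdot\mid g(X),\Gamma)-\Pr(E=\cdot\mid\Gamma)\big\|_1 .$$

Binning $U$, with $g$ equal to a representative of the bin, gives $A_{\rm TV}=0$ and $L=O(M^{-1/a})$. Binning $v(U)$, with $g=\eta$, gives $L=0$ and $A_{\rm TV}=O(M^{-1/b})$. This proves the upper bound.

For the lower bound, let $r=\min\{a,b\}$ and take $\mu$ uniform on $[0,1/C]^r\times\{0\}^{a-r}$. Set $v_j=1/K+(CU_j-\frac12)/K^2$ for $j\le r$, set $v_j=1/K$ for $r<j\le b$, and let $v_K=1-\sum_{j\le b}v_j$.

Write $\hat U=\mathbb E[U\mid g(X),\Gamma]$ and $\bar U=\mathbb E[U\mid\Gamma]$. Jensen's inequality gives $\mathbb E\|f(X)-\hat U\|\le L$, so $\mathbb E\|U-\hat U\|\le2L$. Since $v_j$ is affine in $U_j$ for $j\le r$, we also have $\mathbb E\|\hat U-\bar U\|\le2K^2A_{\rm TV}/C$.

Finally, $\bar U$ takes at most $M$ values. Balls of radius $(2M)^{-1/r}/(2C)$ around these values cover at most half of $\mu$. Therefore

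$$2L+\frac{2K^2}{C}A_{\rm TV}\ge\mathbb E\|U-\bar U\|\ge\frac{(2M)^{-1/r}}{4C}.\qquad∎$$
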